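# Sustained grip beyond the quasi-static peak in semilinear single-track vehicle models with distributed tire friction dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular perturbation theory allows a distributed tire to be replaced by its static characteristic in local stability analysis. This paper asks whether the same reduction predicts the largest force that the tire can sustain. For the distributed LuGre/FrBD model without bristle damping or viscous friction, and with no limit on the amplitude or rate of the slip, the answer is in general negative. For a rigid carcass and any log-concave pressure distribution, the supremum over friction laws of the ratio between long-run mean force and static peak is determined exactly. It always lies in $(1,3/2]$, and equals $19/16$ for constant pressure. The sharp constant is also found when the friction coefficient is at most a given multiple of the peak. These constants are approached by short slip pulses of diverging amplitude, but sufficiently flat peaks are already exceeded by arbitrarily small oscillations. Two-sided bounds are given for flexible carcasses. Finally, the largest mean lateral acceleration of an all-wheel steering vehicle with rigid carcasses is expressed through the sustained axle forces. When friction is a fixed function of the slip angle, the error in its quasi-static prediction is independent of the time-scale parameter.

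*Keywords:* Vehicle dynamics; distributed friction models; limit of handling; optimal periodic control; hyperbolic ODE-PDE systems; singular perturbation theory

## 1 Introduction

The static characteristic of a tire serves two purposes in vehicle dynamics. Its slope decides the stability of a cornering maneuver, and its maximum is read as the available grip (Pacejka 2012; Guiggiani 2023). The second reading is retained even when friction is modeled dynamically. For instance, the braking controller of Yi et al. (2003) uses a LuGre tire, but tracks the slip that maximizes its pseudo-static curve.

The first use was recently given a rigorous basis by Romano et al. (2026a). They coupled the single-track model to semilinear transport equations for the bristle deflection (Canudas-de-Wit et al. 2003; Deur et al. 2004; Romano et al. 2026b,c), and introduced the time $\tau_z$ that a bristle spends in the contact patch. They proved that, for small $\tau_z$, an equilibrium is locally exponentially stable if the linearized quasi-static model is Hurwitz. Their theorems concern constant steering and static state feedback, and do not address the second use. This suggests the following question:

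*Is the static peak the largest force that a distributed tire can sustain, at least as $\tau_z\to0$? If not, by how much can it be exceeded?*

In finite dimensions, it is known that order reduction may fail when controls vary on the fast time scale (Gaitsgory 1992; Gaitsgory and Rossomakhine 2013). The correct limit then involves long-run averages of the fast subsystem, which are rarely available in closed form. Whether periodic operation beats steady operation is usually examined locally, through the $\pi$-test of Bittanti et al. (1973) or the gain of entrainment (Katz et al. 2023). For tires, transient departures from the static curve are familiar (Canudas-de-Wit et al. 2003), as is the bound on the force by the largest friction coefficient. However, the largest mean force of a distributed tire does not appear to have been studied.

This paper answers the question for the model without damping and viscous terms, allowing arbitrary slip histories. There are three contributions.

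First, for a rigid carcass, the largest mean force is computed exactly for a class of friction laws (Theorem 3.1). Under a shape condition that all log-concave pressures satisfy, this yields the sharp bound on its ratio to the static peak (Theorem 3.2, the main result). The worst-case excess is 18.75% for constant pressure and about 26.6% for parabolic pressure. For a flexible carcass, the corresponding constant is bracketed but not determined.

Second, explicit criteria show when a given rigid tire exceeds its peak (Section 3.3). The effect requires a friction coefficient that varies with the slip, so it is absent from the numerical example of Romano et al. (2026a).

Third, for rigid carcasses, the gain carries over to the vehicle (Theorem 4.1). If friction is a fixed function of the slip angle, it persists as $\tau_z\to0$. For small $\tau_z$, a front-steered vehicle whose rear axle has grip in reserve can exploit the gain on a stable periodic motion (Theorem 4.2).

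The key estimate treats sliding as a random renewal of the bristles, and shows that equally spaced renewals are the best. This idea parallels the optimality of fixed restart times (Luby et al. 1993; Pal and Reuveni 2017). The shape condition is the increasing failure rate property of Barlow and Proschan (1965).

Section 2 presents the model and the assumptions. Section 3 studies the tire, and Section 4 the vehicle. Examples follow in Section 5, and conclusions in Section 6.

### Notation

A prime denotes the derivative of a function of one variable, and a dot the time derivative. The mean of a periodic function $y$ is $\langle y\rangle$. The letter $C$ denotes positive constants that may change between occurrences. For a locally integrable function $u$,

$$E_u(s,\eta)\triangleq\exp\Bigl(-\int_{s-\eta}^{s}u(x)\,\mathrm dx\Bigr).$$

## 2 Model description and preliminaries

Section 2.1 recalls the governing equations. Section 2.2 states the assumptions, derives a formula for the tire force, and defines the grip limits.

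### 2.1 Model description

The sideslip angle $\beta$ and the yaw rate $r$ obey

$$\dot\beta=-\frac{F_1+F_2}{mv_x}-r,\qquad \dot r=-\frac{l_1F_1-l_2F_2}{I_z},\tag{1}$$

where $v_x$ is the constant speed, $m$ the mass, $I_z$ the yaw inertia, and $l_1,l_2$ the axle distances. The slip angles are

$$\alpha_1=\beta+\frac{l_1}{v_x}r-\delta_1,\qquad \alpha_2=\beta-\frac{l_2}{v_x}r-\chi\delta_2,\tag{2}$$

with steering inputs $\delta_1,\delta_2$, and $\chi\in\{0,1\}$ indicating rear steering. The axle forces are $F_i=2F_{zi}f_i$, where $F_{zi}$ is the vertical load on one tire.

The axle index is dropped until Section 4. Let $L$ be the contact length, and $s\triangleq v_xt/L$ the distance traveled in contact lengths. The bristle deflection $z(\xi,s)$, $\xi\in(0,1)$, and the normalized force $f$ satisfy

$$\partial_sz+\partial_\xi z=-a\,(z-\psi f)+\psi\,\mathscr Bz+\phi\,b,\qquad z(0,s)=0,\qquad f=\int_0^1pz\,\mathrm d\xi,\tag{3}$$

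where

$$a=a(\alpha)\triangleq\frac{\sigma|\alpha|}{\mu(\alpha)},\qquad b=b(\alpha)\triangleq\sigma\alpha,\qquad \mathscr Bz\triangleq p(1)z(1,s)-\int_0^1p'z\,\mathrm d\xi .$$

Here $p$ is the pressure distribution, $\mu$ the friction coefficient, and $\sigma>0$ the nondimensional micro-stiffness. The carcass parameters satisfy $\psi\in[0,1)$ and $\phi=1-\psi$. A rigid carcass corresponds to $\psi=0$.

Equations (1)–(3) are Parametrizations 2.1 and 2.2 of Romano et al. (2026a) with $\bar\sigma_{1,i}=\bar\sigma_{2,i}=\varepsilon=0$ and $\sigma=\bar\sigma_{0,i}$, the deflection being rescaled by $\sigma/2$.

A *slip history* is any piecewise continuous function $\alpha(s)$, $s\ge0$, and the corresponding coefficients are written $a(s)$ and $b(s)$. For a given history, (3) is linear and has a unique global mild solution for every initial condition (IC) in $L^2(0,1)$.

### 2.2 Assumptions and preliminaries

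Define

$$P(\eta)\triangleq\int_\eta^1p(\xi)\,\mathrm d\xi,\qquad h(a)\triangleq\int_0^1P(\eta)\mathrm e^{-a\eta}\,\mathrm d\eta,$$

with $p$ and $P$ extended by zero beyond $1$. Assumption 2.1 is in force throughout. Assumption 2.2 is used only where stated.

**Assumption 2.1 (Pressure and friction).** The pressure $p\in C^1([0,1])$ is positive on $(0,1)$ and has unit integral. The function $\mu$ is even, positive and locally Lipschitz, and has a limit $\mu_{\rm d}>0$ at infinity. Its supremum is denoted by $\mu_{\rm s}$.

**Assumption 2.2 (Pressure shape).** The function $\lambda\triangleq p/P$ is nondecreasing on $[0,1)$.

Since $1/\lambda(\eta)=\int_0^\infty p(\eta+x)/p(\eta)\,\mathrm dx$, Assumption 2.2 holds whenever $p$ is log-concave. This includes the constant, exponential and parabolic distributions.

**Lemma 2.1 (Force representation).** *Let*

$$f_0(s)\triangleq\int_0^1P(\eta)\,b(s-\eta)E_a(s,\eta)\,\mathrm d\eta,\qquad s\ge1.\tag{4}$$

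*Then $|f_0|\le\mu_{\rm s}$, and*

$$f(s)=\phi f_0(s)+\psi\int_0^1n(s,\eta)f(s-\eta)\,\mathrm d\eta,\qquad s\ge1,\tag{5}$$

*where $n(s,\cdot)$ is a probability density. If $\psi=0$, then, for $s\ge\xi$,*

$$z(\xi,s)=\int_0^\xi b(s-\eta)E_a(s,\eta)\,\mathrm d\eta,\qquad |z(\xi,s)|\le\mu_{\rm s}.\tag{6}$$

*Proof.* By density, it suffices to consider smooth coefficients and classical solutions. Multiplying (3) by $p$ and integrating gives

$$f'=\phi\,(b-af-\mathscr Bz).\tag{7}$$

Hence (3) reads $\partial_sz+\partial_\xi z=b-az-(\psi/\phi)f'$. Integration along the characteristics yields the formula in (6) for $\psi=0$, and in general

$$f(s)=f_0(s)-\frac\psi\phi\int_0^1P(\eta)E_a(s,\eta)f'(s-\eta)\,\mathrm d\eta .$$

Set $n\triangleq-\partial_\eta(PE_a)=(p+a(s-\eta)P)E_a$, which is nonnegative and has unit integral. By parts, the last integral equals $f(s)-\int_0^1n(s,\eta)f(s-\eta)\,\mathrm d\eta$, which proves (5). The bounds follow from $|b|\le\mu_{\rm s}a$ and $\int_0^1a(s-\eta)E_a\,\mathrm d\eta\le1$. ∎

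Another integration by parts shows that, for all constants $c,\nu$ and every locally integrable $u$,

$$\int_0^1P(\eta)\bigl(c+\nu u(s-\eta)\bigr)E_u(s,\eta)\,\mathrm d\eta=\nu+\int_0^1\bigl(cP(\eta)-\nu p(\eta)\bigr)E_u(s,\eta)\,\mathrm d\eta.\tag{8}$$

In particular, $ah(a)=1-\int_0^1p\,\mathrm e^{-a\eta}\,\mathrm d\eta$ increases strictly from $0$ to $1$ on $[0,\infty)$.

By Lemma 2.1, the static characteristic is $\hat f(\alpha)=b(\alpha)h(a(\alpha))$ for every $\psi$. The *static peak*, the *sustained grip* and the *momentary grip* are defined respectively as

$$M\triangleq\sup_{\alpha\in\mathbb R}\hat f(\alpha),\qquad S_\psi\triangleq\sup\,\limsup_{\ell\to\infty}\frac1\ell\int_0^\ell f\,\mathrm ds,\qquad N_\psi\triangleq\sup\,\limsup_{s\to\infty}f(s).$$

The last two suprema run over all slip histories and ICs. The symbols $S\triangleq S_0$ and $N\triangleq N_0$ always refer to a rigid carcass. They satisfy

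$$\mu_{\rm d}\le M\le S\le N\le\mu_{\rm s}.$$

**Lemma 2.2.** *Under Assumption 2.2, the function $k(a)\triangleq1/h(a)-a$ is strictly decreasing on $[0,\infty)$, and $k(a)>p(0)$.*

*Proof.* By (8), $k(a)$ is the mean of $\lambda$ under the probability density $P\mathrm e^{-a\eta}/h(a)$. The function $\lambda$ is nondecreasing and starts from $p(0)$. It is also unbounded, because $\int_0^x\lambda=-\ln P(x)$. Therefore $k>p(0)$, and $k'=-\operatorname{Cov}(\lambda(\eta),\eta)<0$. ∎

## 3 Sustained grip

Section 3.1 bounds the sustained grip from both sides in terms of one explicit curve. Section 3.2 deduces the sharp constants, and Section 3.3 gives criteria for individual friction laws.

### 3.1 Analysis via the recovery curve

Suppose that all the bristles of a rigid tire have deflection $\nu$, and that the coefficients are then held at $(a_0,b_0)$. After a distance $x\ge0$, the force equals

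$$R(x)=R(x;a_0,b_0,\nu)\triangleq b_0\int_0^xP(\eta)\mathrm e^{-a_0\eta}\,\mathrm d\eta+\nu P(x)\mathrm e^{-a_0x}.\tag{9}$$

This *recovery curve* starts from $\nu$, equals $b_0h(a_0)$ for $x\ge1$, and satisfies

$$R'(x)=\bigl[(b_0-\nu a_0)P(x)-\nu p(x)\bigr]\mathrm e^{-a_0x}.\tag{10}$$

Its running mean is denoted by $\bar R(T)\triangleq T^{-1}\int_0^TR\,\mathrm dx$. The upper bound rests on the following dissipation inequality.

**Lemma 3.1 (Renewal inequality).** *Let $u\ge0$ be piecewise continuous, $\gamma\triangleq\sup_{T>0}\bar R(T)$, and*

$$y(s)\triangleq R(0)+\int_0^sR'(\eta)E_u(s,\eta)\,\mathrm d\eta .$$

*Then $y\le\max R$, and $\int_0^\ell y\,\mathrm ds\le\gamma\ell$ for all $\ell>0$.*

*Proof.* Let $U(s)\triangleq\int_0^su$. For a locally Lipschitz function $\Phi$, define

$$\mathscr E_s\Phi\triangleq\mathrm e^{-U(s)}\Bigl[\Phi(s)+\int_0^s\Phi(s-x)\,u(x)\mathrm e^{U(x)}\,\mathrm dx\Bigr]=\Phi(0)+\int_0^s\Phi'(\eta)E_u(s,\eta)\,\mathrm d\eta,$$

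where the second expression follows by parts. The functional $\mathscr E_s$ is positive, and $\mathscr E_s1=1$. (It averages $\Phi$ over the distance since the last event of a Poisson process with rate $u$.) Hence $y(s)=\mathscr E_sR\le\max R$.

Next, take $\Phi(x)\triangleq\gamma x-\int_0^xR$. By the definition of $\gamma$, $\Phi\ge0$. The storage function $V(s)\triangleq\mathscr E_s\Phi$ is therefore nonnegative, and $V(0)=0$. Differentiating the first expression, with $\Phi(0)=0$, gives almost everywhere

$$V'=\mathscr E_s\Phi'-uV=\gamma-y-uV\le\gamma-y .$$

Integration over $(0,\ell)$ completes the proof. ∎

**Proposition 3.1 (Upper bound).** *Let $a_0,b_0,\nu>0$ be such that*

$$b(\alpha)\le\min\Bigl\{\frac{b_0}{a_0}\,a(\alpha),\;b_0+\nu\bigl(a(\alpha)-a_0\bigr)\Bigr\},\qquad\alpha\in\mathbb R.\tag{11}$$

*Then $S\le\sup_{T>0}\bar R(T)$ and $N\le\max R$, with $R=R(\cdot\,;a_0,b_0,\nu)$.*

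*Proof.* Let $\psi=0$. Given a slip history, set $\tilde a\triangleq\max\{a,a_0\}$ and $\tilde b\triangleq b_0+\nu(\tilde a-a_0)$. By (6) and (11), $z\le b_0/a_0$ for $s\ge\xi$. It follows that

$$b-az\le\tilde b-\tilde az .$$

Indeed, for $a\ge a_0$ this is the second bound in (11). For $a<a_0$,

$$b-az\le a\Bigl(\frac{b_0}{a_0}-z\Bigr)\le a_0\Bigl(\frac{b_0}{a_0}-z\Bigr)=\tilde b-\tilde az .$$

Comparison along the characteristics shows that $f$ is at most the force (4) generated by $(\tilde a,\tilde b)$. By (8) and (10), for $s\ge1$, the latter equals

$$\nu+\int_0^1\bigl[(b_0-\nu a_0)P-\nu p\bigr]E_{\tilde a}\,\mathrm d\eta=R(0)+\int_0^1R'(\eta)E_u(s,\eta)\,\mathrm d\eta,$$

with $u\triangleq\tilde a-a_0\ge0$. Since $R'=0$ beyond $1$, Lemma 3.1 applies. ∎

A lower bound is obtained from short pulses of full sliding. Each pulse resets all the bristles to $\mu_{\rm d}$, including those near the leading edge, which are barely loaded under steady slip.

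**Proposition 3.2 (Lower bound).** *Let $\alpha_0\ge0$, $T>0$, and $R=R(\cdot\,;a(\alpha_0),b(\alpha_0),\mu_{\rm d})$. There exist $T$-periodic slip histories, indexed by $j$, whose forces (4) satisfy*

$$\lim_{j\to\infty}\langle f_0^j\rangle=\bar R(T),\qquad\liminf_{j\to\infty}\,\min f_0^j\ge\min_{[0,T]}R.\tag{12}$$

*Moreover, $S\ge\sup_{T>0}\bar R(T)$ and $N\ge\max R$.*

*Proof.* Let $\epsilon_j\triangleq a(j)^{-1/2}$, which tends to zero. For large $j$, take the slip equal to $\alpha_0$ on $[0,T-\epsilon_j)$ and to $j$ on $[T-\epsilon_j,T)$, extended periodically to $\mathbb R$. Let $z$ be the periodic solution (6).

During a pulse, each bristle relaxes toward $\mu(j)$ at rate $a(j)$. Thus $|z(\xi,0)-\mu(j)|\le2\mu_{\rm s}\mathrm e^{-1/\epsilon_j}$ for $\xi>\epsilon_j$, and $z(\cdot,0)\to\mu_{\rm d}$ in $L^1(0,1)$. For $0\le x\le T-\epsilon_j$,

$$f_0^j(x)-R(x)=\mathrm e^{-a(\alpha_0)x}\int_0^1p(\xi+x)\bigl(z(\xi,0)-\mu_{\rm d}\bigr)\,\mathrm d\xi,$$

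which tends to zero uniformly. Since $|f_0^j|\le\mu_{\rm s}$, the first limit in (12) follows. As $T$ is arbitrary, so do the bounds on $S$ and $N$.

During a pulse, (7) gives $(f_0^j)'=a(j)(\mu(j)-f_0^j)-\mathscr Bz$, with $|\mathscr Bz|\le\mu_{\rm s}(p(1)+\|p'\|_{L^1})$. Hence

$$f_0^j\ge\min\{f_0^j(T-\epsilon_j),\mu(j)\}-C\epsilon_j$$

on the pulse. Since $\mu(j)\to R(0)$, the second relation in (12) holds. ∎

The two bounds coincide when the friction coefficient drops quickly enough after its maximum.

**Theorem 3.1 (Exact grip).** *Suppose that $\alpha\bigl(1-\mu_{\rm d}/\mu(\alpha)\bigr)$ attains its maximum over $\alpha\ge0$ at a point $\alpha_0>0$ where $\mu(\alpha_0)=\mu_{\rm s}$. Then, for a rigid carcass,*

$$S=\sup_{T>0}\bar R(T),\qquad N=\max R,\qquad\text{where }R=R(\cdot\,;a(\alpha_0),b(\alpha_0),\mu_{\rm d}).$$

*Proof.* The hypothesis says that $\alpha_0$ maximizes both $b/a$ and $b-\mu_{\rm d}a$. This is (11) with $\nu=\mu_{\rm d}$, so Propositions 3.1 and 3.2 apply with the same curve. ∎

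### 3.2 Sharp bounds relative to the static peak

For $\rho\in(1,\infty]$, let $a_\rho$ be the unique root of $ah(a)=1/\rho$, so that $a_\infty=0$. Define

$$R_\rho\triangleq R\Bigl(\cdot\,;a_\rho,\frac1{h(a_\rho)},1\Bigr),\qquad K_\rho\triangleq\sup_{T>0}\bar R_\rho(T),\qquad K_\rho^+\triangleq\max R_\rho.\tag{13}$$

These constants depend only on $\rho$ and on the pressure.

For finite $\rho$ and any $M>0$, consider also the friction law given parametrically by

$$\sigma|\alpha|=M\min\Bigl\{\rho a,\frac1{h(a)}\Bigr\},\qquad\mu=M\min\Bigl\{\rho,\frac1{ah(a)}\Bigr\},\qquad a\ge0.\tag{14}$$

The first relation is an increasing, locally bi-Lipschitz bijection of $[0,\infty)$. Hence (14) satisfies Assumption 2.1, and $\mu$ falls monotonically from $\mu_{\rm s}=\rho M$ to $\mu_{\rm d}=M$. For $\alpha\ge0$, its static characteristic is $M\min\{\rho ah(a),1\}$, which rises to $M$ and then stays flat. The main result shows that this law is the worst case.

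**Theorem 3.2 (Sharp gain).** *Suppose that Assumption 2.2 holds and the carcass is rigid, and let $\rho\in(1,\infty]$.*

1. *Every friction law with $\mu_{\rm s}\le\rho M$ satisfies*
$$S\le K_\rho M,\qquad N\le K_\rho^+M.\tag{15}$$
2. *For finite $\rho$, the law (14) gives equality in both bounds. For $\rho=\infty$, neither constant can be lowered.*
3. *The supremum defining $K_\rho$ is attained at some $T\in(0,1]$, and $1<K_\rho\le3/2$. The supremum of $K_\infty$ over the pressures satisfying Assumption 2.2 is $3/2$.*

*Proof.* Let $\rho$ be finite, and take $a_0=a_\rho$, $b_0=M/h(a_\rho)=\rho Ma_\rho$ and $\nu=M$. The first bound in (11) holds because $b\le\mu_{\rm s}a\le\rho Ma$. For $a\le a_\rho$, it implies the second one, since $\rho>1$. For $a\ge a_\rho$, the definition of $M$ and Lemma 2.2 give

$$b\le\frac M{h(a)}=M\bigl(a+k(a)\bigr)\le M\bigl(a+k(a_\rho)\bigr)=b_0+M(a-a_\rho).$$

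Proposition 3.1 then yields (15).

For the law (14), $\mu_{\rm d}=M$, and the pair $(a_0,b_0)$ corresponds to an actual slip. Proposition 3.2 therefore gives equality. Since $R_\rho\to R_\infty$ uniformly as $\rho\to\infty$, the first two assertions extend to $\rho=\infty$.

By (10), $R_\rho'=(k(a_\rho)-\lambda)P\mathrm e^{-a_\rho x}$ on $[0,1)$. Because $k(a_\rho)>\lambda(0)$ and $\lambda$ is nondecreasing and unbounded, this derivative changes sign once, from positive to negative. Moreover, $R_\rho(0)=1$, and $R_\rho(x)=1$ for $x\ge1$. Thus $R_\rho>1$ on $(0,1)$, which gives $K_\rho>1$. As $\bar R_\rho(0^+)=1$ and $\bar R_\rho$ decreases on $[1,\infty)$, the supremum is attained in $(0,1]$.

Finally, write $h_\rho\triangleq h(a_\rho)$ and

$$Q(x)\triangleq\frac1{h_\rho}\int_0^xP\mathrm e^{-a_\rho\eta}\,\mathrm d\eta\le\min\Bigl\{\frac x{h_\rho},1\Bigr\}.$$

Then $T\bar R_\rho(T)=\int_0^TQ+h_\rho Q(T)$. This is at most $T+T^2/(2h_\rho)$ for $T\le h_\rho$, and at most $T+h_\rho/2$ otherwise. In both cases, it is at most $3T/2$. For the log-concave pressures $p=(j+1)\xi^j$, the curve $R_\infty(x)$ tends boundedly to $1+x$ on $[0,1)$ as $j\to\infty$, so $\bar R_\infty(1)\to3/2$. ∎

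**Remark 1.** For constant pressure, $R_\infty(x)=1+x-x^2$ and $\bar R_\infty(T)=1+T/2-T^2/3$ on the unit interval. Hence

$$K_\infty=\frac{19}{16},\qquad K_\infty^+=\frac54,$$

and the best pulses are three quarters of a contact length apart.

**Remark 2.** First-order relaxation models cannot reproduce the gain. If $\Lambda(\alpha)f'+f=\hat f(\alpha)$, with a positive and bounded relaxation length $\Lambda$, then $\limsup f\le M$ for every slip history.

Formula (5) transfers the estimates to flexible carcasses.

**Proposition 3.3 (Flexible carcass).** *For every $\psi\in[0,1)$, $N_\psi\le N$ and $S_\psi\le\phi S+\psi N$. Under Assumption 2.2, for every $\rho\in(1,\infty]$,*

$$1<\phi K_\rho+\psi\le\sup\frac{S_\psi}M\le\phi K_\rho+\psi K_\rho^+,\tag{16}$$

*where the supremum runs over the friction laws with $\mu_{\rm s}\le\rho M$.*

*Proof.* If the maximum of $|f|$ over $[0,\ell]$ is attained at some $s\ge1$, then (5) shows that it is at most $\mu_{\rm s}$. Thus $f$ is bounded. Taking upper and lower limits in (5) gives

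$$\liminf f_0\le\liminf f\le\limsup f\le\limsup f_0.\tag{17}$$

Hence $N_\psi\le N$. Averaging (5) then gives $S_\psi\le\phi S+\psi N$, and the upper bound in (16) follows from (15).

For the law (14), use the pulses of Proposition 3.2 with $R=MR_\rho\ge M$ and the optimal period. By (12) and (17), the first term in (5) has mean $\phi K_\rho M+o(1)$, and the second is eventually at least $\psi M-o(1)$. This proves the lower bound for finite $\rho$. The case $\rho=\infty$ follows in the limit. ∎

Without the shape condition, a weaker universal bound remains valid. It is not claimed to be sharp.

**Proposition 3.4 (Arbitrary pressure).** *For a rigid carcass, Assumption 2.1 alone implies $S\le2M$.*

*Proof.* For $x\in(0,1]$ and $a\ge0$, Chebyshev's integral inequality gives

$$h(a)\ge\int_0^xP\,\mathrm d\eta\cdot\frac1x\int_0^x\mathrm e^{-a\eta}\,\mathrm d\eta\ge\frac1{1+ax}\int_0^xP\,\mathrm d\eta .$$

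Every nonincreasing $G:[0,1]\to[0,1]$ is an average of indicators of intervals $[0,x]$. Therefore,

$$\int_0^1PG\,\mathrm d\eta\le h(a)\Bigl(1+a\int_0^1G\,\mathrm d\eta\Bigr).$$

Apply this with $a=a(x)$ to $G_x(\eta)\triangleq E_a(x+\eta,\eta)\mathbf 1_{\{x+\eta\le\ell\}}$. Since $|b|h(a)\le M$, Fubini's theorem yields

$$\int_1^\ell f_0\,\mathrm ds\le\int_0^\ell|b(x)|\int_0^1PG_x\,\mathrm d\eta\,\mathrm dx\le M\ell+M\int_0^\ell\!\!\int_0^sa(x)E_a(s,s-x)\,\mathrm dx\,\mathrm ds\le2M\ell .\qquad∎$$

### 3.3 Criteria for a given friction law

The gain is not confined to the law (14). The next result gives two tests at a static peak. The second is a $\pi$-test in the sense of Bittanti et al. (1973). Its dynamic term turns out to be positive at every frequency.

**Proposition 3.5.** *Suppose that Assumption 2.2 holds, the carcass is rigid, and $M=\hat f(\alpha_*)$ for some $\alpha_*>0$. Write $a_*\triangleq a(\alpha_*)$ and $b_*\triangleq b(\alpha_*)$.*

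1. *If $\mu_{\rm d}/M>1+k'(a_*)$, then $S>M$. This threshold is less than one.*
2. *If $\mu$ is $C^2$ near $\alpha_*$, then locally $b=B(a)$ with $B\in C^2$. For every $\omega>0$, the slip history near $\alpha_*$ with $a(s)=a_*+\epsilon\cos\omega s$ gives*
$$\langle f_0\rangle=M+\frac{\epsilon^2}4\bigl[(Bh)''(a_*)+D(\omega)\bigr]+o(\epsilon^2),\tag{18}$$
*where, with $w\triangleq R'(\cdot\,;a_*,b_*,B'(a_*))$,*
$$D(\omega)\triangleq-\int_0^1w(\eta)\Bigl(\eta^2-\frac4{\omega^2}\sin^2\frac{\omega\eta}2\Bigr)\mathrm d\eta>0 .$$

*Proof.* Proposition 3.2 with $T=1$ gives

$$S\ge M+b_*h'(a_*)+\mu_{\rm d}h(a_*)=M+h(a_*)\bigl[\mu_{\rm d}-M(1+k'(a_*))\bigr].$$

Together with $k'<0$, this proves the first assertion.

For the second, $\hat f'(\alpha_*)=0$ implies $a'(\alpha_*)=-\sigma h(a_*)/(b_*h'(a_*))>0$. Hence $B$ exists, and $\nu\triangleq B'(a_*)>0$. For $a=a_*+u$ with $|u|\le\epsilon$, Taylor's formula and (8) give

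$$f_0(s)=\nu+\int_0^1wE_u\,\mathrm d\eta+\frac{B''(a_*)}2\int_0^1P\mathrm e^{-a_*\eta}u(s-\eta)^2\,\mathrm d\eta+o(\epsilon^2).$$

Taking $u$ constant shows that $\int_0^1\eta w=0$ and $(Bh)''(a_*)=B''(a_*)h(a_*)+\int_0^1\eta^2w$. For $u=\epsilon\cos\omega s$,

$$\langle E_u(\cdot,\eta)\rangle=1+\frac{\epsilon^2}{\omega^2}\sin^2\frac{\omega\eta}2+O(\epsilon^3),$$

and (18) follows.

It remains to check the sign of $D$. By (10) and Assumption 2.2, $w\ge0$ up to some $\eta_0\in(0,1)$ and $w\le0$ afterwards, with $w\not\equiv0$. The function $J(\eta)\triangleq\eta-4\sin^2(\omega\eta/2)/(\omega^2\eta)$ is strictly increasing, because

$$J'(\eta)=\Bigl(\cos x-\frac{\sin x}x\Bigr)^2+\sin^2x>0,\qquad x=\frac{\omega\eta}2 .$$

Since $\int_0^1\eta w=0$, it follows that $D(\omega)=-\int_0^1\eta w\,(J-J(\eta_0))\,\mathrm d\eta>0$. ∎

Thus a peak with $|(Bh)''(a_*)|<D(\omega)$ is exceeded by arbitrarily small oscillations. Inside the flat part of the characteristic of (14), this happens at every frequency.

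So far, $\mu$ has been a function of the slip angle, as in Romano et al. (2026a). If it depends on the sliding velocity instead, as in Romano et al. (2026b), the preceding results apply at each speed, but $M$ and $S$ vary with $v_x$. The high-speed behavior is then governed by the pressure at the leading edge.

**Proposition 3.6 (Velocity-dependent friction).** *Suppose that Assumption 2.2 holds and the carcass is rigid. Let $\mu(\alpha)=\mu^\circ(v_x\alpha)$, where $\sup\mu^\circ>\mu_{\rm d}$ and $v^2(\mu^\circ(v)-\mu_{\rm d})$ is bounded. Set $c^\circ\triangleq\sup_{v\ge0}v(1-\mu_{\rm d}/\mu^\circ(v))$.*

1. *If $p(0)>0$, let $v^*\triangleq\sigma c^\circ/(\mu_{\rm d}p(0))$. Then $S=M$ for $v_x\ge v^*$, whereas $S>M$ on a nonempty interval $v_x\in(v^{**},v^*)$.*
2. *If $p(0)=0<p'(0)$, then $S>M$ for all large $v_x$, and $S-M\to0$ as $v_x\to\infty$.*

*Proof.* Let $d\triangleq b-\mu_{\rm d}a$ and $c\triangleq\sup d=\sigma c^\circ/v_x$. By (8) and $p\ge p(0)P$,

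$$f_0\le\mu_{\rm d}+\int_0^1(cP-\mu_{\rm d}p)E_a\,\mathrm d\eta\le\mu_{\rm d}+\max\{0,c-\mu_{\rm d}p(0)\}.$$

This proves $S=M=\mu_{\rm d}$ for $v_x\ge v^*$, and also $S-M\to0$.

Conversely, if $c>\mu_{\rm d}p(0)$, some recovery curve in Proposition 3.2 has $R'(0)>0$, so $S>\mu_{\rm d}$. Since $\hat f-\mu_{\rm d}=h(a)(d-\mu_{\rm d}k(a))$, it remains to show that $d\le\mu_{\rm d}k(a)$ for all $\alpha\ge0$, which gives $M=\mu_{\rm d}$. With $v=v_x\alpha$, the hypotheses imply

$$d\le\frac C{v_x(1+v)},\qquad a\le\frac{Cv}{v_x}.$$

In the first case, let $v_x\ge v^*/2$. By Lemma 2.2, only the slips with $d>\mu_{\rm d}p(0)$ matter. For these, $a$ is bounded independently of $v_x$, so $k(a)\ge p(0)+\kappa$ for a fixed $\kappa>0$. For $v_x$ close to $v^*$, $d\le c\le\mu_{\rm d}(p(0)+\kappa)$, as required.

In the second case, $ak(a)\to p'(0)$ as $a\to\infty$, so $k(a)\ge1/(C(1+a))$. For large $v_x$, $a\le v$, and the required inequality follows. ∎

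## 4 Limit of handling

This section returns to the vehicle, with rigid carcasses on both axles. Section 4.1 studies the attainable mean lateral acceleration, and Section 4.2 stabilizes the corresponding motions. The time-scale parameter is $\tau_z\triangleq\max\{L_1,L_2\}/v_x$. When it varies, $m$, $I_z$, $l_i$, $F_{zi}$, $\sigma_i$, $p_i$ and $\mu_i(\cdot)$ are held fixed. The static peaks $M_i$ and sustained grips $S_i$ of the axles, $i\in\{1,2\}$, are then fixed as well.

### 4.1 Maximum mean lateral acceleration

Define the *limit of handling* as

$$A\triangleq\sup\,\limsup_{t\to\infty}\Bigl|\frac1t\int_0^tv_xr\,\mathrm dt'\Bigr|,$$

where the supremum runs over all solutions with continuous steering inputs and bounded $(\beta,r)$. Set

$$g_1\triangleq\frac{2F_{z1}(l_1+l_2)}{ml_2},\qquad g_2\triangleq\frac{2F_{z2}(l_1+l_2)}{ml_1}.$$

For static axle loads, both equal the gravitational acceleration. Equation (1) implies

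$$\frac{\mathrm d}{\mathrm dt}\Bigl(v_x\beta+\frac{I_zr}{ml_2}\Bigr)=-g_1f_1-v_xr,\qquad\frac{\mathrm d}{\mathrm dt}\Bigl(v_x\beta-\frac{I_zr}{ml_1}\Bigr)=-g_2f_2-v_xr.\tag{19}$$

For the reduced model, where $f_i=\hat f_i(\alpha_i)$, the limit of handling is therefore

$$A_{\rm qs}=\min\{g_1M_1,g_2M_2\}.$$

Indeed, averaging (19) gives the upper bound, and equilibria realize every smaller nonnegative value.

**Lemma 4.1.** *For every $c\in(0,S)$, some continuous periodic slip history gives $\langle f_0\rangle=c$.*

*Proof.* Choose a history whose upper mean force exceeds $c$, and repeat periodically its restriction to a suitable long interval. By (4), the force changes only on the first unit of each period, so its mean still exceeds $c$. By dominated convergence, this remains true when the jumps are smoothed. Multiplying the slip by a factor in $[0,1]$ then varies the mean continuously down to zero. ∎

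**Theorem 4.1.** *Consider (1)–(3) with rigid carcasses.*

1. *At every speed, $A\le\min\{g_1S_1,g_2S_2\}$. Equality holds for all-wheel steering ($\chi=1$).*
2. *Let $\chi=0$, $v_{\min}>0$ and $0<A_0<\min\{g_1S_1,g_2M_2\}$. There exists $\tau^*>0$ such that, whenever $v_x\ge v_{\min}$ and $\tau_z<\tau^*$, the vehicle admits a periodic motion with continuous steering and $|\langle v_xr\rangle|=A_0$.*

*Proof.* The upper bound follows by averaging (19), since (4) is odd in the slip history.

For a periodic function $y$, let $\mathscr Iy$ be the zero-mean primitive of $y-\langle y\rangle$. Given periodic forces $F_1,F_2$, possibly with different periods, and a constant $\bar\beta$, set

$$r=-\frac{A_0}{v_x}-\frac{l_1\mathscr IF_1-l_2\mathscr IF_2}{I_z},\qquad\beta=\bar\beta-\frac{\mathscr IF_1+\mathscr IF_2}{mv_x}+\frac{l_1\mathscr I^2F_1-l_2\mathscr I^2F_2}{I_z}.\tag{20}$$

If $g_i\langle f_i\rangle=A_0$ for both axles, then $\langle F_1\rangle+\langle F_2\rangle=mA_0$ and $l_1\langle F_1\rangle=l_2\langle F_2\rangle$. In that case, (20) is a bounded solution of (1). For $\chi=1$ and any $A_0\in(0,\min_ig_iS_i)$, Lemma 4.1 supplies such forces, and (2) gives the steering inputs. This proves the first assertion.

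For $\chi=0$, choose the front slip from Lemma 4.1, with $g_1\langle f_1\rangle=A_0$ and period $T$ in $s$. Its period in time is $\theta\le T\tau_z$. Choose also $0\le\alpha^-<\alpha^+$ with

$$g_2\hat f_2(\alpha^-)<A_0<g_2\hat f_2(\alpha^+).$$

For a continuous $\theta$-periodic rear slip $\alpha_2$, compute $f_2$ from (4) and $(\beta,r)$ from (20). Let $\mathscr Y(\alpha_2)$ be the zero-mean part of $\beta-l_2r/v_x$. The forces are bounded independently of the slips. Hence the functions $\mathscr Y(\alpha_2)$ are equi-Lipschitz, and

$$\|\mathscr Y(\alpha_2)\|_\infty\le\epsilon\triangleq C(\theta/v_x+\theta^2).$$

With $\Pi$ the projection onto $[\alpha^-,\alpha^+]$, consider the map

$$(\bar\alpha,y)\mapsto\Bigl(\Pi\bigl(\bar\alpha+A_0/g_2-\langle f_2\rangle\bigr),\;\mathscr Y(\bar\alpha+y)\Bigr),$$

where $f_2$ is generated by $\bar\alpha+y$. It is a continuous and compact self-map of the product of $[\alpha^-,\alpha^+]$ with the closed $\epsilon$-ball of continuous $\theta$-periodic functions. By Schauder's theorem, it has a fixed point.

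By (4), $f_2-\hat f_2(\bar\alpha)\to0$ uniformly as $\epsilon\to0$. For small $\tau_z$, the first component therefore moves both $\alpha^-$ and $\alpha^+$ strictly inward. The fixed point thus has $\bar\alpha\in(\alpha^-,\alpha^+)$, which forces $g_2\langle f_2\rangle=A_0$. Finally, choose $\bar\beta$ so that $\beta-l_2r/v_x$ has mean $\bar\alpha$. Then $\beta-l_2r/v_x=\bar\alpha+y$, and (2) determines $\delta_1$. ∎

**Remark 3.** Suppose that both axles have the same pressure, satisfying Assumption 2.2, and that $\mu_{\rm s}\le\rho M$ on each. Then $A\le K_\rho A_{\rm qs}$. For all-wheel steering and friction laws of the form (14), $A=K_\rho A_{\rm qs}$ for every $\tau_z$. This is compatible with the stability theorems of Romano et al. (2026a), because the steering used here varies on the time scale $\tau_z$.

### 4.2 Stabilization for sufficiently small $\tau_z$

Let $\alpha_1^{\rm p}(t)$ be the periodic front slip used in the proof of Theorem 4.1, and consider the feedback

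$$\delta_1(t)=\beta(t)+\frac{l_1}{v_x}r(t)-\alpha_1^{\rm p}(t),\tag{21}$$

which requires only the lumped states. In the next result, $v_x$ is fixed and $\tau_z$ is an independent parameter.

**Theorem 4.2.** *Consider (1)–(3) with rigid carcasses and $\chi=0$, and let $0<A_0<g_1S_1$. Suppose that $g_2\hat f_2(\alpha^\star)=A_0$ at a point $\alpha^\star>0$ near which $\mu_2$ is $C^1$, and that $\hat f_2'(\alpha^\star)>0$. Then, for fixed $v_x$ and all sufficiently small $\tau_z$, the closed loop with (21) has a periodic solution with $|\langle v_xr\rangle|=A_0$ that is locally exponentially stable in $\mathbb R^2\times L^2((0,1);\mathbb R^2)$.*

*Proof.* For small $d>0$, repeat the preceding construction with $\alpha^\pm=\alpha^\star\pm d/4$. For small $\tau_z$, it gives a periodic solution whose rear slip stays within $d/2$ of $\alpha^\star$.

Let $e$ be the deviation of $(\beta,r)$ from this solution. By Lipschitz dependence on the IC, the deviation of the full state on $[0,2\tau_z]$ is bounded by a multiple of its initial value. The feedback imposes $\alpha_1=\alpha_1^{\rm p}$, so the front deflection coincides with the periodic one for $t\ge\tau_z$.

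For $t\ge\tau_z$, the rear force is the functional (4) of the slip on $[t-\tau_z,t]$. This functional is $C^1$ in the supremum norm near the constant history $\alpha^\star$. At that history, its derivative in the constant direction is $\hat f_2'(\alpha^\star)$. As long as the rear slip stays within $d$ of $\alpha^\star$, it follows first that $|\dot e(t)|\le C\max_{[t-\tau_z,t]}|e|$. Consequently, for $t\ge2\tau_z$,

$$|\dot e(t)-He(t)|\le C\bigl(\varpi(d)+\tau_z\bigr)\max_{[t-2\tau_z,t]}|e| .$$

Here $\varpi(d)\to0$ as $d\to0$, the constant $C$ is independent of $d$ and $\tau_z$, and

$$H\triangleq-\begin{bmatrix}\dfrac{\tilde C_2}{mv_x}&1-\dfrac{l_2\tilde C_2}{mv_x^2}\\[2mm]-\dfrac{l_2\tilde C_2}{I_z}&\dfrac{l_2^2\tilde C_2}{I_zv_x}\end{bmatrix},\qquad\tilde C_2\triangleq2F_{z2}\hat f_2'(\alpha^\star)>0 .$$

The matrix $H$ has negative trace and determinant $l_2\tilde C_2/I_z>0$, so it is Hurwitz. For small $d$ and $\tau_z$, a quadratic Lyapunov function $V(e)$ for $H$ therefore satisfies

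$$\dot V\le-c_1V+c_2\max_{[t-2\tau_z,t]}V,\qquad c_1>c_2>0 .$$

Halanay's inequality (Halanay 1966) states that this implies $V(t)\le\mathrm e^{-c_3(t-2\tau_z)}\max_{[0,2\tau_z]}V$ for some $c_3>0$. Small initial deviations thus keep the rear slip within $d$ of $\alpha^\star$, and $e$ decays exponentially. By (6), so does the deviation of the rear deflection. ∎

If $S_1>M_1$ and the rear axle meets the hypothesis for some $A_0\in(g_1M_1,g_1S_1)$, the vehicle corners stably at a mean lateral acceleration that no bounded motion of the reduced model attains.

## 5 Numerical examples

Table 1 lists rounded values of (13), together with the optimal pulse spacing $T$ in contact lengths. All the figures in this section are evaluations of the preceding formulas.

| Pressure | $\rho$ | $a_\rho$ | $T$ | $K_\rho$ | $K_\rho^+$ |
|---|---|---|---|---|---|
| Constant | 1.5 | 2.82 | 0.50 | 1.037 | 1.046 |
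| Constant | 2 | 1.59 | 0.61 | 1.072 | 1.092 |
| Constant | $\infty$ | 0 | 3/4 | 19/16 | 5/4 |
| Parabolic | 1.5 | 2.50 | 0.40 | 1.093 | 1.117 |
| Parabolic | 2 | 1.50 | 0.47 | 1.138 | 1.175 |
| Parabolic | $\infty$ | 0 | 0.58 | 1.266 | 1.348 |

*Table 1: Sharp constants for a rigid carcass, with $p=1$ and $p=6\xi(1-\xi)$.*

For comparison, the elementary bound $f\le\mu_{\rm s}$ only gives the ratio $\rho$. For the flexible carcass of Romano et al. (2026a), with $\phi=0.92$, and constant pressure, (16) places the worst-case ratio between $1.1725$ and $1.1925$. By Proposition 3.5, a rigid tire with a peak at $a_*=3$ exceeds it whenever $\mu_{\rm d}/M>0.892$ for constant pressure, or $\mu_{\rm d}/M>0.812$ for parabolic pressure.

The pulses that approach the sharp constants leave the small-angle range of the model, but part of the gain remains at bounded slip. Under increasingly rapid alternation between two slips, (4) converges uniformly to $\langle b\rangle h(\langle a\rangle)$. By (17), the long-run force has the same limit for every $\psi$.

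As an example, take parabolic pressure, $\sigma=26.4$, and the law (14) with $\mu_{\rm s}=1.2$ and $\mu_{\rm d}=M=0.8$. The values $a=2.5$ and $a=10$ correspond to slip angles of $6.5^\circ$ and $18.2^\circ$. Applying them for two thirds and one third of the time gives $\langle a\rangle=5$, $\langle b\rangle\approx4.801$ and $h(5)\approx0.1707$. The resulting force is about $1.025M$.

The frequencies involved are high. With $L=0.1$ m, $T=0.5$ and $v_x=20$ m s$^{-1}$, the pulses repeat at 400 Hz. The results therefore describe the limits of the model and of its reduction, and are not a design for present steering actuators.

## 6 Conclusions

Time-scale separation justifies the quasi-static tire in local stability analysis, but does not by itself make the static peak an upper bound on the grip. For undamped bristles, a rigid carcass, log-concave pressure and unrestricted slip, the largest possible excess of the mean force has been determined exactly. It is always positive, never above 50%, and equal to 18.75% for constant pressure. When friction is a fixed function of the slip angle, the same excess appears in the limit of handling of an all-wheel steering vehicle for every $\tau_z$.

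The sharp constants remain open for flexible carcasses, for pressures violating Assumption 2.2, and under bounds on the slip amplitude or rate. The influence of bristle damping has not been considered.

## References

Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability*. Wiley.

Bittanti, S., Fronza, G. and Guardabassi, G. (1973). Periodic control: a frequency domain approach. *IEEE Trans. Autom. Control* 18(1), 33–38.

Canudas-de-Wit, C., Tsiotras, P., Velenis, E., Basset, M. and Gissinger, G. (2003). Dynamic friction models for road/tire longitudinal interaction. *Veh. Syst. Dyn.* 39(3), 189–226.

Deur, J., Asgari, J. and Hrovat, D. (2004). A 3D brush-type dynamic tire friction model. *Veh. Syst. Dyn.* 42(3), 133–173.

Gaitsgory, V. (1992). Suboptimization of singularly perturbed control systems. *SIAM J. Control Optim.* 30(5), 1228–1249.

Gaitsgory, V. and Rossomakhine, S. (2013). Averaging and linear programming in some singularly perturbed problems of optimal control. arXiv:1309.3734.

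Guiggiani, M. (2023). *The Science of Vehicle Dynamics*, 3rd ed. Springer.

Halanay, A. (1966). *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press.

Katz, R., Kriecherbauer, T., Grüne, L. and Margaliot, M. (2023). On the gain of entrainment in a class of weakly contractive bilinear control systems with applications to the master equation and the ribosome flow model. arXiv:2307.03568.

Luby, M., Sinclair, A. and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.* 47(4), 173–180.

Pacejka, H. B. (2012). *Tire and Vehicle Dynamics*, 3rd ed. Butterworth-Heinemann.

Pal, A. and Reuveni, S. (2017). First passage under restart. *Phys. Rev. Lett.* 118, 030603.

Romano, L., Aamo, O. M., Krstić, M., Åslund, J. and Frisk, E. (2026a). Stability and stabilization of semilinear single-track vehicle models with distributed tire friction dynamics via singular perturbation analysis. arXiv:2602.08757.

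Romano, L., Aamo, O. M., Åslund, J. and Frisk, E. (2026b). Semilinear single-track vehicle models with distributed tyre friction dynamics. arXiv:2601.06854.

Romano, L., Aamo, O. M., Åslund, J. and Frisk, E. (2026c). First-order friction models with bristle dynamics: lumped and distributed formulations. arXiv:2602.09429.

Yi, J., Alvarez, L., Claeys, X. and Horowitz, R. (2003). Emergency braking control with an observer-based dynamic tire/road friction model and wheel angular velocity measurement. *Veh. Syst. Dyn.* 39(2), 81–97.
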